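# Uncoupled Learning of Differential Stackelberg Equilibria against No-Regret Followers in $(1/\varepsilon)^{\Theta(d\log d)}$ Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader who does not know a follower's payoff function can learn by holding a strategy fixed and watching the follower adapt. Loftin et al. proved that one such rule, Hi-C, converges to the stationary points of the leader's objective, provided that the follower's tracking error vanishes faster than the leader's perturbations. We give a different uncoupled rule with stronger guarantees. If the average tracking error merely tends to zero, the rule identifies a globally optimal commitment in the limit. If a vanishing bound on the error is known, a local version makes the strategies actually played converge, and avoids strict saddles. These results cover no-regret followers, a case that Loftin et al. left open. We also determine the optimal polynomial exponent against such followers, up to a constant factor. For a $d$-dimensional strongly concave objective with Lipschitz Hessian, and followers with regret at most $T^\gamma$, locating the equilibrium to within $\varepsilon$ takes $(1/\varepsilon)^{\Theta(d\log d+1/(1-\gamma))}$ stages as $\varepsilon\to0$. The lower bound holds for every randomized leader, and its $d\log d$ term holds even for followers whose regret is never positive.

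## 1 Introduction

Agents that are built independently usually have no access to each other's objectives or learning rules. An agent that wants to influence a partner must therefore learn from the partner's reactions. This is difficult when the partner is also learning, since a reaction may reflect either a preference or an adjustment that is not yet finished.

We study this problem in two-player, general-sum differentiable games with a leader and a follower. The target is a *differential Stackelberg equilibrium* (DSE), at which the leader's strategy is locally optimal once the follower's response is taken into account. The dynamics of Fiez et al. [2] find such points using derivatives of the follower's payoff. Loftin et al. [1] and Maheshwari et al. [3] remove the need for these derivatives, but both require the follower to approach its best response at a prescribed speed. Loftin et al. list no-regret followers as a direction for future work.

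Our contribution is an uncoupled rule, the *cascade leader*, with three guarantees.

1. **Convergence under weaker conditions (Theorem 3.2).** The convergence theorem of [1] needs a tracking error of smaller order than a vanishing perturbation radius, and concludes stationarity. In global mode, our rule needs only a vanishing average error, and concludes global optimality. In local mode, any known vanishing error bound gives convergence of play and excludes strict saddles.
2. **A polynomial rate against no-regret followers (Theorem 3.6).** Against any follower with regret $O(T^\gamma)$, the leader's estimate approaches a DSE with locally Lipschitz Hessian at rate $t^{-c/E}$. Here $c>0$ is an absolute constant and
$$E=d\log d+\frac1{1-\gamma}.$$
3. **Optimality (Theorem 4.1).** No leader can improve this exponent by more than an absolute constant factor.

The last two results are the technical core. Against a no-regret follower, each measurement multiplies the elapsed time by a power of the inverse of its tolerance. Measuring a full Hessian accurately would therefore put $d^2$ in the exponent. We instead compute Newton steps from measurements at about $\log d$ different precisions, and we show that a cost for every precision is unavoidable.

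## 2 Background

The leader chooses $x\in\mathbb R^d$, the follower chooses $y\in\mathcal Y\subseteq\mathbb R^{d'}$, and they maximize $f_1$ and $f_2$ respectively. At stage $t$ the leader plays $x_t$. The follower plays $y_t$, which may depend on the whole history, including $x_t$.

The leader observes $y_t$ and $f_1(x_t,y_t)+w_t$. Given the history and $(x_t,y_t)$, the noise $w_t$ has mean zero and variance at most $\sigma^2$. Our rule uses only the observed payoff. Norms are Euclidean for vectors and operator norms for matrices, unless marked otherwise.

### 2.1 Differential Stackelberg Equilibria

Let $r(x)$ be the follower's best response, and write
$$g(x)=f_1(x,r(x)),\qquad H=\{x:\nabla g(x)=0\}.$$
A global maximizer of $g$ is a *Stackelberg solution*.

**Definition 2.1 ([1, 2]).** A point $x^*\in H$ is a *differential Stackelberg solution* (DSS) if $\nabla^2g(x^*)$ is negative definite. The pair $(x^*,r(x^*))$ is a DSE if, in addition, $\nabla_yf_2=0$ and $\nabla_{yy}f_2$ is negative definite there.

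A point of $H$ is a *strict saddle* if $g$ is $C^2$ nearby and its Hessian at that point has a positive eigenvalue.

### 2.2 Limitations of Prescribed Tracking

Hi-C keeps a reference strategy and repeatedly commits to a random perturbation $\tilde x_n$ of it, with radius $\delta_n\to0$. It takes a stochastic approximation step using the follower's last strategy $\tilde y_n$ in each commitment. Under smoothness, boundedness and step-size conditions, Theorem 3.6 of [1] states that the reference strategy converges to $H$ if
$$\|\tilde y_n-r(\tilde x_n)\|=o(\delta_n).\tag{1}$$
Convergence to a DSS is deduced when every point of $H$ is isolated and asymptotically stable.

A no-regret follower guarantees only a bound on
$$\operatorname{Reg}(T)=\sup_{y\in\mathcal Y}\sum_{t\le T}\big[f_2(x_t,y)-f_2(x_t,y_t)\big].$$
Such a bound does not imply (1), because it does not control any single stage. Moreover, a follower that tracks a moving leader accumulates negative regret, which permits it to respond inaccurately later.

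## 3 Uncoupled Learning with Cascaded Commitments

The basic operation is $\operatorname{Commit}(x,\theta)$. It holds $x$ for a number of stages and returns the average observed payoff over a set of *recorded* stages. Both the length and the recorded set are fixed when the commitment starts. We call $\theta$ its *tolerance*. Its *error* is the distance between the returned value and $g(x)$, and it is *accurate* if the error is at most $\theta$.

Using $d+1$ commitments, define the vector
$$\operatorname{Grad}(x,\tau)_j=\frac{\operatorname{Commit}(x+\tau e_j,\tau^2)-\operatorname{Commit}(x,\tau^2)}{\tau}.$$

Fix a dense sequence of nonzero points $\pi_0,\pi_1,\ldots$ in $\mathbb R^d$ with $\|\pi_j\|\le j+1$. Let $j(n)$ be the exponent of the largest power of two dividing $n$. Each value $j$ recurs with period $2^{j+1}$.

> **Algorithm 1: the cascade leader.** The inputs are a sequence $\delta_n\in(0,1/2]$ tending to zero and a mode, *local* or *global*. Set $z_1=0$. In round $n$, put $\delta=\delta_n$, $\theta=\delta^4$, $j=j(n)$, $u=\pi_j/\|\pi_j\|$ and $\rho_n=\delta+n^{-1/2}$.
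>
> 1. Compute $G_n=\operatorname{Grad}(z_n,\delta^2)$. Make $z_n+2^{-j}G_n/\max\{1,\|G_n\|\}$ a candidate.
> 2. Compute $s=\operatorname{Newton}(z_n,G_n,\delta)$. If $\|s\|^2\le\min\{1,\|G_n\|\}$, make $z_n+s$ a candidate.
> 3. If $\operatorname{Commit}(z_n+\delta u,\theta)+\operatorname{Commit}(z_n-\delta u,\theta)>2\operatorname{Commit}(z_n,\theta)$, make $z_n\pm\rho_nu$ candidates.
> 4. In global mode, make $\pi_j$ a candidate.
> 5. Evaluate $z_n$ and every candidate with tolerance $\theta$. If the best candidate's value exceeds that of $z_n$ by more than $2\theta$, it becomes $z_{n+1}$. Otherwise $z_{n+1}=z_n$.

> **Algorithm 2: $\operatorname{Newton}(z,G,\delta)$.** Put $m=\lceil\log_2d\rceil$ and $\zeta=\delta^{1/2^m}$. Define $\operatorname{Mult}(0,\tau)=0$ and, for $v\ne0$,
> $$\operatorname{Mult}(v,\tau)=\frac{\|v\|}{\tau}\Big[\operatorname{Grad}(z,\tau^2)-\operatorname{Grad}\big(z+\tau v/\|v\|,\tau^2\big)\Big].$$
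>
> 1. Form the matrix $\hat A$ with columns $\operatorname{Mult}(e_j,\zeta)$. Let $\operatorname{Solve}_0(b)=\hat A^{-1}b$, or $0$ if $\hat A$ is singular.
> 2. For $l\ge1$, let $\operatorname{Solve}_l(b)$ compute $v=\operatorname{Solve}_{l-1}(b)$ and return
> $$v+\operatorname{Solve}_{l-1}\big(b-\operatorname{Mult}(v,\zeta^{2^l})\big).$$
> 3. Return $\operatorname{Solve}_m(G)$.

We call $z_n$ the *reference strategy*. The recursion in Algorithm 2 is the variable-precision iterative refinement of Kiełbasiński [8], with commitments in place of arithmetic. Every tolerance in round $n$ lies between $\delta_n^4$ and $\delta_n^{2/d}$.

### 3.1 Convergence Analysis

**Assumption 3.1.** The payoff $f_1$ is $L$-Lipschitz in $y$, and $\nabla g$ is $K$-Lipschitz, with $K\ge1$.

This follows from the smoothness assumptions of [1]. The leader does not know $L$ or $K$.

Let $\theta_i$ be the tolerance of the $i$th commitment. Let $\eta_i$ be the average of $\|y_t-r(x_t)\|$ over its recorded stages. We consider two conditions:
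$$\textbf{(V)}\quad\eta_i\to0,\qquad\qquad\textbf{(T)}\quad\eta_i/\theta_i\to0.$$
Condition (V) involves no rate. Since $\delta_n$ may decrease arbitrarily slowly, (T) can accommodate any known vanishing bound on the tracking error.

If $\sigma>0$, we require the $i$th commitment to record at least $\lambda_i\theta_i^{-2}$ stages, for a fixed positive sequence with $\sum_i1/\lambda_i<\infty$. The averaged noise $\bar w_i$ then satisfies $\sum_i\mathbb E(\bar w_i/\theta_i)^2<\infty$. Hence, almost surely, the error of commitment $i$ is at most $L\eta_i+o(\theta_i)$. Under (V) the errors tend to zero, and under (T) all but finitely many commitments are accurate.

**Theorem 3.2.** *Under Assumption 3.1, the following statements hold almost surely.*

*(a) In global mode, (V) implies $g(z_n)\to\sup g$. If $(z_n)$ is also bounded, it converges to the set of Stackelberg solutions, which is contained in $H$.*

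*(b) In local mode, suppose that (T) holds and $(z_n)$ is bounded. Then both $z_n$ and the played strategies $x_t$ converge to $H$, and $z_n$ does not converge to a strict saddle.*

*Proof.* Let $\nu_n$ be the largest error in step 5 of round $n$. The selection rule gives
$$g(z_{n+1})\ge g(x)-2\nu_n-2\delta_n^4\quad\text{for }x=z_n\text{ and for every candidate }x.\tag{2}$$
If $\nu_n\le\delta_n^4$, it also gives $g(z_{n+1})\ge g(z_n)$.

(a) Fix $j$. The point $\pi_j$ was a candidate in one of the $2^{j+1}$ rounds before round $n$. Applying (2) in that round and in each later one gives, for large $n$,
$$g(z_n)\ge g(\pi_j)-2\sum_{n-2^{j+1}\le n'<n}(\nu_{n'}+\delta_{n'}^4).$$
The sum has a fixed number of terms, and each tends to zero. Hence $\liminf g(z_n)\ge\sup_jg(\pi_j)=\sup g$. Every limit point of $(z_n)$ therefore maximizes $g$.

(b) Discard the finitely many rounds that contain an inaccurate commitment. Then $g(z_n)$ is nondecreasing and bounded. Accurate commitments give
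$$\|\operatorname{Grad}(x,\tau)-\nabla g(x)\|\le\sqrt d\,(K/2+2)\tau,\tag{3}$$
so $G_n=\nabla g(z_n)+O(\delta_n^2)$. Choose $B\ge1$ bounding all $\|G_n\|$.

Consider the rounds with $j(n)=\lceil\log_2K\rceil$. The first candidate is $z_n+\alpha G_n$ with $1/(2KB)\le\alpha\le1/K$. By smoothness,
$$g(z_n+\alpha G_n)-g(z_n)\ge\frac\alpha2\Big(\|\nabla g(z_n)\|^2-\|G_n-\nabla g(z_n)\|^2\Big).$$
Together with (2), this yields
$$g(z_{n+1})-g(z_n)\ge\frac{\|\nabla g(z_n)\|^2}{4KB}-O(\delta_n^4).\tag{4}$$
Thus $\nabla g(z_n)\to0$ along this arithmetic progression of rounds.

Every strategy played in round $n$, including $z_{n+1}$, is within $\|G_n\|^{1/2}+o(1)$ of $z_n$. So if the gradient tends to zero along a sequence of rounds, it also does so along their successors. Finitely many shifts of the progression cover all large $n$. Therefore $\nabla g(z_n)\to0$, and the distance from $z_n$ to the strategies played in round $n$ tends to zero. Boundedness now gives convergence to $H$.

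Suppose that $z_n$ converges to a strict saddle. By density, there are $j$ and $\beta>0$ such that $u=\pi_j/\|\pi_j\|$ satisfies $u^\top\nabla^2g\,u\ge\beta$ near the limit. In late rounds with $j(n)=j$, the test in step 3 succeeds because $\beta\delta_n^2>4\delta_n^4$. One of the points $z_n\pm\rho_nu$ improves $g$ by at least $\beta\rho_n^2/2$. By (2),
$$g(z_{n+1})-g(z_n)\ge\beta\rho_n^2/2-4\delta_n^4\ge\beta/(4n).$$
These gains have an infinite sum, which contradicts the boundedness of $g(z_n)$. ∎

**Corollary 3.3.** *In part (b), suppose that $g$ is $C^2$ and its Hessian is nonsingular on $H$. Then $z_n$ and $x_t$ converge to a single DSS.*

*Proof.* A bounded region contains finitely many points of $H$, and $z_{n+1}-z_n\to0$. So $z_n$ converges to one such point, and $x_t$ has the same limit. The Hessian there is nonsingular and has no positive eigenvalue. ∎

Unlike Corollary 3.7 of [1], this allows $g$ to have saddles and local minima.

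### 3.2 Choosing the Commitment Schedule

From now on, take
$$\delta_n=2^{-(3/2)^n}.$$
We first bound the error in terms of rounds, and then count the stages in a round.

**Proposition 3.4.** *Suppose that Assumption 3.1 holds and all but finitely many commitments are accurate. In either mode, if $z_n$ converges to a DSS $x^*$ near which $\nabla^2g$ is Lipschitz, then $\|z_{n+1}-x^*\|=O(\delta_n)$.*

*Proof.* Constants in this proof may depend on the game and on $d$. Take $n$ large and put $A=-\nabla^2g(z_n)$, so that $A$ and $A^{-1}$ are bounded. By (3) and the Lipschitz property of the Hessian,
$$\operatorname{Mult}(v,\tau)=Av+O(\tau\|v\|).$$
We claim that, for $0\le l\le m$, every call to $\operatorname{Solve}_l$ satisfies
$$\|b-A\operatorname{Solve}_l(b)\|=O(\zeta^{2^l}\|b\|).\tag{5}$$
For $l=0$ this follows from $\hat A=A+O(\zeta)$.

For $l\ge1$, put $\tau=\zeta^{2^l}$, $v=\operatorname{Solve}_{l-1}(b)$ and $b'=b-\operatorname{Mult}(v,\tau)$. By induction,
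$$\|v\|=O(\|b\|),\qquad\|b-Av-b'\|=O(\tau\|b\|),\qquad\|b'\|=O(\sqrt\tau\,\|b\|).$$
The residual of the output is
$$(b-Av-b')+\big(b'-A\operatorname{Solve}_{l-1}(b')\big).$$
Its norm is $O(\tau\|b\|+\sqrt\tau\|b'\|)=O(\tau\|b\|)$. Since $m$ does not depend on $n$, this proves (5).

Thus $s=A^{-1}G_n+O(\delta_n\|G_n\|)$. As $G_n\to0$, step 2 admits $z_n+s$. Write $R_n=\|z_n-x^*\|$. Taylor's theorem gives $\nabla g(z_n)=A(x^*-z_n)+O(R_n^2)$, and so
$$\|z_n+s-x^*\|=O(R_n^2+\delta_n).$$
Near $x^*$, the gap $g(x^*)-g(x)$ is comparable to $\|x-x^*\|^2$. Hence (2) gives $R_{n+1}\le C\max\{R_n^2,\delta_n\}$ for some $C\ge1$.

As long as the maximum is attained by $R_n^2$, the quantity $\log(1/(CR_n))$ at least doubles in each round. The quantity $\log(1/\delta_n)$ grows only by a factor $3/2$. So $R_{n+1}\le C\delta_n$ for some arbitrarily large $n$. From then on the bound persists, because $C^2\delta_n^2\le\delta_n^{3/2}=\delta_{n+1}$ for large $n$. ∎

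To use a regret bound, we need the follower's loss $\ell(x,y)=f_2(x,r(x))-f_2(x,y)$ to control its distance from the best response.

**Assumption 3.5.** There are $\mu,M>0$ such that, for all $x,x',y$,
$$\ell(x,y)\ge\mu\|y-r(x)\|^2,\qquad\ell(x,r(x'))\le M\|x-x'\|^2.$$

These inequalities imply that $r$ is Lipschitz. They hold in the smooth, strongly concave setting of [1, Section 3.2], but they do not require concavity.

Fix $\gamma\in[0,1)$. A commitment with tolerance $\theta$ that starts after $t$ stages will last for
$$k=\big\lceil(t+1)\theta^{-3}+\theta^{-3/(1-\gamma)}\big\rceil\tag{6}$$
stages, all of them recorded. The quantity $t+1$ at least doubles with each commitment, so the noise requirement holds with $\lambda_i=2^{i-1}$. Write $z(t)$ for the reference strategy at stage $t$.

**Theorem 3.6.** *Under Assumptions 3.1 and 3.5 and schedule (6), the following statements hold almost surely.*

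*(a) If $\operatorname{Reg}(T)\le o(T)$, then (V) holds. If $\operatorname{Reg}(T)\le O(T^\gamma)$, then (T) holds. The corresponding parts of Theorem 3.2 therefore apply.*

*(b) Suppose that $\operatorname{Reg}(T)\le O(T^\gamma)$ and that $z_n$ converges to a DSS $x^*$ near which $\nabla^2g$ is Lipschitz. Then, for an absolute constant $c>0$,*
$$\|z(t)-x^*\|=O(t^{-c/E}).$$
*In local mode, also $\|x_t-x^*\|=O(t^{-c/(dE)})$ and $\frac1T\sum_{t\le T}\|y_t-r(x^*)\|^2\to0$.*

*Proof.* (a) By induction, every strategy played through round $n$ has norm at most $2n$. Consider a commitment to $x$ in round $n$, occupying stages $t+1,\ldots,t+k$, with average tracking error $\eta$. Use $r(x)$ as the comparator in the regret. It has zero loss during the commitment, and loss at most $16Mn^2$ at each earlier stage. Since $\ell\ge0$, Jensen's inequality gives
$$\mu k\eta^2\le\sum_{t'\le t+k}\ell(x_{t'},y_{t'})\le\operatorname{Reg}(t+k)+16Mn^2t.$$

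We have $t+k\le2k$ and $t/k\le\theta^3$, while $n^2\theta\le n^2\delta_n^{2/d}\to0$. Sublinear regret therefore gives (V). If $\operatorname{Reg}(T)\le C_0T^\gamma$, then $k^{\gamma-1}\le\theta^3$ gives
$$(\eta/\theta)^2\le(2C_0+16Mn^2)\,\theta/\mu\to0,\tag{7}$$
which is (T).

(b) Assign the cost $\log(1/\theta)$ to a commitment with tolerance $\theta$. A call to $\operatorname{Mult}(\cdot,\tau)$ costs at most $8(d+1)\log(1/\tau)$.

At level $l\ge1$, Algorithm 2 makes $2^{m-l}$ such calls, with $\tau=\zeta^{2^l}$. Each level therefore costs at most $8(d+1)\log(1/\delta_n)$. Forming $\hat A$ obeys the same bound, because $d\le2^m$. The rest of the round has at most $d+10$ commitments, each with tolerance $\delta_n^4$. So round $n$ costs at most
$$\big[8(d+1)(m+1)+4(d+10)\big]\log(1/\delta_n).$$

Let $T_n$ be the last stage of round $n$. During the first $n$ rounds, each commitment multiplies $t+1+\delta_n^{-12/(1-\gamma)}$ by at most $3\theta^{-3}$. The number of these commitments is $O(d^2n)=o(\log(1/\delta_n))$. Also $\sum_{n'\le n}\log(1/\delta_{n'})\le3\log(1/\delta_n)$. Consequently, for large $n$,
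$$T_n\le\delta_n^{-C_1E},\tag{8}$$
where $C_1$ is absolute.

At a stage $t$ in round $n$, Proposition 3.4 gives $\|z(t)-x^*\|=O(\delta_n^{2/3})$. By (8), $\delta_n\le t^{-1/(C_1E)}$. This proves the first bound.

Near a DSS the test in step 3 eventually fails. In local mode, every strategy played in round $n$ is then within $O(\delta_n^{1/(2d)})$ of $x^*$. This gives the second bound.

Finally, using $r(x^*)$ as the comparator gives
$$\mu\sum_{t\le T}\|y_t-r(x_t)\|^2\le\operatorname{Reg}(T)+M\sum_{t\le T}\|x_t-x^*\|^2\le o(T).$$
Since $r(x_t)\to r(x^*)$, the last claim follows. ∎

## 4 Optimality of the Exponent

Call a game *standard* if:

- $\sigma=0$, and Assumptions 3.1 and 3.5 hold with $L=1$, $K=2$, $\mu=1/4$ and $M=1/2$;
- $g$ is $\frac12$-strongly concave with a $1$-Lipschitz Hessian, and its maximizer satisfies $\|x^*\|\le1$.

Let $T^*(\varepsilon)$ be the least number of stages after which some leader can output a point within $\varepsilon$ of $x^*$ with probability at least $2/3$. The guarantee must hold in every standard game, against every follower with $\operatorname{Reg}(t)\le t^\gamma$ for all $t$. The leader may randomize and may know $f_1$, $\gamma$ and $\varepsilon$.

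**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, for all $d\ge1$, $\gamma\in[0,1)$ and $\varepsilon\le\varepsilon_0(d,\gamma)$,*
$$\varepsilon^{-cE}\le T^*(\varepsilon)\le\varepsilon^{-CE},\qquad E=d\log d+\frac1{1-\gamma}.$$
*The cascade leader attains the upper bound. For $d\ge64$, the lower bound $\varepsilon^{-cd\log d}$ holds even for followers with strongly concave payoffs and $\operatorname{Reg}(t)\le0$ for all $t$.*

The lower bound rests on two lemmas. The first shows that information about a small neighbourhood of the origin is expensive. The second shows how many measurements are needed at each scale.

### 4.1 What a No-Regret Follower Can Conceal

Let $y=(u,a)\in\mathbb R^d\times[-1,1]$, and consider the games
$$f_1=a+\langle b,x\rangle-\tfrac12\|x\|^2,\qquad f_2=-\tfrac12\|u-x\|^2-\tfrac12\big(a-h(u)\big)^2.\tag{9}$$
Here $h$ is smooth, with $|h|,\|\nabla h\|,\|\nabla^2h\|\le1/4$ and $\|\nabla^3h\|\le1$. Then
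$$r(x)=(x,h(x)),\qquad g(x)=h(x)+\langle b,x\rangle-\tfrac12\|x\|^2.$$

The second derivative of $-f_2$ in the direction $(\dot u,\dot a)$ is
$$\|\dot u\|^2+(\dot a-\langle\nabla h,\dot u\rangle)^2-(a-h)\,\dot u^\top\nabla^2h\,\dot u\ \ge\ \tfrac12(\|\dot u\|^2+\dot a^2).$$
So $f_2$ is $\frac12$-strongly concave in $y$. Also $\ell(x,r(x'))=\frac12\|x-x'\|^2$. These games are therefore standard whenever $\|x^*\|\le1$.

**Lemma 4.2.** *Let $T\ge1$ and $\kappa=(4+4\log T)^{-1/2}$. Suppose that $h(0)=0$ and $\|\nabla h(x)\|\le\min\{\kappa,\|x\|\}$. There is a follower with $\operatorname{Reg}(t)\le0$ for every $t$ and every sequence of leader strategies. During the first $T$ stages it accesses $h$ only through its values at nonzero points $q_1,q_2,\ldots$. These points are determined by the leader's strategies, by a rule independent of $h$, and*
$$\sum_{i\ge2}\max\Big\{0,\log\frac{\kappa}{2\|q_i\|}\Big\}\le\log T.\tag{10}$$

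*Proof.* Let $\bar x_t$ be the mean of $x_1,\ldots,x_t$, and put
$$V_t=\sum_{s\le t}\|x_s-\bar x_t\|^2,\qquad\omega_t=\sqrt{V_t/t}.$$
The mean minimizes the sum of squared distances, and squared distance is convex. Hence
$$V_t\ge V_{t-1}+\|x_t-\bar x_t\|^2,\qquad\|\bar x_s-\bar x_t\|\le\sqrt{t/s}\;\omega_t\quad(s\le t).\tag{11}$$

At stage $t\le T$ the follower plays $(x_t,a_t)$, using the first applicable rule below.

1. If $\|\bar x_t\|\le\omega_t$, it sets $a_t=0$.
2. If its latest query was at stage $s$ and $2t\|\bar x_t\|<\kappa s$, it reuses the value $a_t=h(\bar x_s)$.
3. Otherwise it queries $h$ at $\bar x_t$ and sets $a_t=h(\bar x_t)$.

After stage $T$ it plays $r(x_t)$. Consecutive query stages $s<t$ satisfy $t/s\ge\max\{1,\kappa/(2\|\bar x_t\|)\}$. Multiplying these inequalities proves (10).

In all three cases, $|a_t-h(\bar x_t)|\le\kappa\omega_t$. This is immediate for rules 1 and 3. Under rule 2, we have $\omega_t<\|\bar x_t\|$. By (11), the segment from $\bar x_s$ to $\bar x_t$ then lies in the ball of radius $2\sqrt{t/s}\,\|\bar x_t\|$ about the origin. Therefore
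$$|h(\bar x_s)-h(\bar x_t)|\le2(t/s)\|\bar x_t\|\,\omega_t\le\kappa\omega_t.$$

The best fixed strategy over the first $n$ stages is $r(\bar x_n)$, with total payoff $-V_n/2$. Using (11) again,
$$\begin{aligned}
2\operatorname{Reg}(n)+V_n&=\sum_{t\le\min\{n,T\}}(a_t-h(x_t))^2\\
&\le2\kappa^2\sum_{t\le\min\{n,T\}}\Big(\frac{V_t}{t}+\|x_t-\bar x_t\|^2\Big)\\
&\le2\kappa^2(2+\log T)V_n\le V_n.
\end{aligned}$$
So the regret is never positive. ∎

### 4.2 Solving Linear Systems from Scalar Measurements

Equip the symmetric $d\times d$ matrices with the Frobenius inner product. Let $W$ be an isotropic centred Gaussian in this space, with variance $\varsigma^2>0$ in each direction. A *measurement* returns $q^\top Wq$ for a chosen vector $q$. Put $p=\lfloor d/4\rfloor$.

**Lemma 4.3.** *Let $k\ge1$ be an integer with $k(2k+1)<p$, and let $A$ be a fixed symmetric matrix with $\|A-I\|\le1/4$. Suppose that an algorithm makes at most $kp$ adaptive measurements and outputs $\hat\xi$. Put $\xi=(A-\Delta W)^{-1}e_1$. For all sufficiently small $\Delta>0$,*
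$$\Pr\big(\|W\|\le1,\ \|\hat\xi-\xi\|\le\Delta^{2k+3}\big)\le C\Delta.$$
*The constant $C$ and the threshold on $\Delta$ depend only on $d$ and $\varsigma$.*

*Proof.* Constants below depend only on $d$ and $\varsigma$. Fix the algorithm's randomness, and divide its measurements into $k$ blocks of $p$, padding if necessary. Let $\Omega=\{\|W\|\le1\}$. On $\Omega$, for $\Delta\le1/4$, we have $2/3\le\|\xi\|\le2$.

Let $\mathcal F_j$ be the information after $j$ blocks. Let $S_j$ be the span of the matrices $qq^\top$ measured so far, and let $P_j$ be the orthogonal projection onto $S_j^\perp$. Given $\mathcal F_j$, the component of $W$ in $S_j$ is known, and $P_jW$ is an isotropic Gaussian on $S_j^\perp$. This follows one measurement at a time from the independence of orthogonal Gaussian components.

Write $u\odot x=(ux^\top+xu^\top)/2$. Let $s_i^j(x)$ be the $i$th largest singular value of the linear map $u\mapsto P_j(u\odot x)$. We have
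$$\|u\|\|x\|/\sqrt2\le\|u\odot x\|_F\le\|u\|\|x\|.$$
So $s_i^j$ is $1$-Lipschitz, and $s_d^0(x)\ge\|x\|/\sqrt2$. Since $P_{j-1}-P_j$ has rank at most $p$, Weyl's inequality gives
$$s_p^j(x)\ge s_{2p}^{j-1}(x).\tag{12}$$

*Step 1: a small-ball estimate.* If $x$ is $\mathcal F_j$-measurable and $s_p^j(x)\ge\rho$, then
$$\Pr\big(\Omega,\ \|\xi-x\|\le\tau\mid\mathcal F_j\big)\le C\Big(\frac{\tau}{\Delta\rho}\Big)^p.\tag{13}$$
Indeed, the event implies $\|(A-\Delta W)x-e_1\|\le2\tau$. This vector is conditionally Gaussian, and its inner product with $u$ has variance $\Delta^2\varsigma^2\|P_j(u\odot x)\|_F^2$. Its projection on its $p$ leading principal directions has density at most $C(\Delta\rho)^{-p}$, which proves (13).

*Step 2: few vectors have been measured well.* For $j\le k$ and $0<\tau\le1$, consider the compact set
$$B_j(\tau)=\{x:\|x\|\le2,\ s_{2p}^j(x)\le\tau\}.$$
We show that it lies within distance $C\tau$ of a subspace of dimension less than $k$.

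Choose $v_1,\ldots,v_k\in B_j(\tau)$ greedily, with $v_a$ maximizing the distance $\beta_a$ from the span of its predecessors. Then $\beta_1\ge\cdots\ge\beta_k$, and it suffices to show $\beta_k\le C\tau$. We may assume $\beta_k>0$.

Let $X=[v_1\ \cdots\ v_k]$. Gram–Schmidt gives $X=Q\operatorname{diag}(\beta_a)N$, where $Q$ has orthonormal columns and $N$ is unit upper triangular. By the greedy choice, the entries of $N$ have magnitude at most one. Hence $\|N^{-1}\|\le C$ and $s_{\min}(X)\ge\beta_k/C$.

For each $a$, the inequality $\|P_j(u\odot v_a)\|_F\le\tau\|u\|$ holds on a subspace of dimension $d-2p+1$. Intersect this subspace with the orthogonal complement of all the columns of $X$. The result, $U_a$, has dimension at least $d-2p+1-k>p$.

Since $\dim S_j\le kp$, there are vectors $u_a\in U_a$, not all zero, for which $Y=\sum_au_a\odot v_a$ is orthogonal to $S_j$. Put $U=[u_1\ \cdots\ u_k]$. Because $X^\top U=0$, the matrices $UX^\top$ and $XU^\top$ are orthogonal. Thus
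$$\frac{s_{\min}(X)}{\sqrt2}\|U\|_F\le\|Y\|_F=\|P_jY\|_F\le\tau\sqrt k\,\|U\|_F.$$
This proves $\beta_k\le C\tau$.

It follows that at most $C\tau^{-k}$ points of the lattice $\tau\mathbb Z^d$ lie within $\sqrt d\,\tau$ of $B_j(\tau)$. They form an $\mathcal F_j$-measurable net of $B_j(\tau)$.

*Step 3: induction over blocks.* Set $\tau_j=\Delta^{2j+1}$ and $\Gamma_j=\{s_{2p}^j(\xi)>\tau_j\}$. The event $\Gamma_0$ holds on $\Omega$.

Suppose that $\Omega$ and $\Gamma_{j-1}$ hold but $\Gamma_j$ fails. Then $\xi\in B_j(\tau_j)$, while (12) gives $s_p^j(\xi)>\tau_{j-1}$. For small $\Delta$, the point $\xi$ is therefore within $\sqrt d\,\tau_j$ of a net point $x$ with $s_p^j(x)\ge\tau_{j-1}/2$. By (13) and a union bound, this has probability at most
$$C\tau_j^{-k}\Big(\frac{\tau_j}{\Delta\tau_{j-1}}\Big)^p=C\Delta^{p-k(2j+1)}\le C\Delta.$$
Summing over $j\le k$ gives $\Pr(\Omega\setminus\Gamma_k)\le C\Delta$.

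Finally, if $\Gamma_k$ holds and $\|\hat\xi-\xi\|\le\tau_{k+1}$, then $s_p^k(\hat\xi)\ge\tau_k/2$. Applying (13) to $\hat\xi$ bounds the probability of this event, intersected with $\Omega$, by $C\Delta^p$. ∎

### 4.3 Proof of Theorem 4.1

**Upper bound.** Run the cascade leader in local mode. We check that the bounds of Section 3 are uniform over standard games.

By (7), all commitments are accurate after a round $n_0$ that depends only on $d$ and $\gamma$. We have $\|z_{n_0}\|\le2n_0$. Monotonicity and strong concavity then bound all later reference strategies uniformly.

Strong concavity also gives $\|\nabla g(z)\|^2\ge g(x^*)-g(z)$. Together with (4) and monotonicity, this shows that $z_n\to x^*$ uniformly over the class. All constants in the proof of Proposition 3.4 are therefore uniform. With (8), we get $\|z(t)-x^*\|\le C(d,\gamma)\,t^{-c/E}$, which gives the upper bound for small $\varepsilon$.

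**The term $1/(1-\gamma)$.** Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$. In (9), take $b=0$ and $h(x)=\pm2\varepsilon\chi(x)\langle e_1,x\rangle$. For small $\varepsilon$ both games are standard, with $x^*=\pm2\varepsilon e_1$.

Let the follower play $(x_t,0)$ through stage $T=\lfloor\varepsilon^{-1/(1-\gamma)}\rfloor$ and best respond afterwards. Its regret at stage $t$ is at most $2\varepsilon^2\min\{t,T\}\le t^\gamma$. The leader has the same observations in both games through stage $T$, so it succeeds with probability at most $1/2$ in one of them. Hence $T^*(\varepsilon)\ge\varepsilon^{-1/(1-\gamma)}$. This proves the lower bound for $d<64$, after adjusting $c$.

**The term $d\log d$.** Let $d\ge64$ and $J=\lfloor\log_2(\sqrt d/4)\rfloor$. For $0\le i<J$, set
$$k_i=2^i,\qquad\Delta_i=\varepsilon^{1/(10k_i)}.$$
Then $k_i(2k_i+1)\le3d/64<p$ and $\Delta_i^{2k_i+3}\ge\sqrt\varepsilon$. Put $T=\lfloor\varepsilon^{-Jp/41}\rfloor$.

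Let $W_0,\ldots,W_{J-1}$ be independent copies of $W$. In (9), take
$$b=\sqrt\varepsilon\,e_1,\qquad h(x)=\frac12\sum_{i<J}\Delta_i\,\chi(x/\Delta_i)\,x^\top W_ix.$$
The $i$th summand equals $\Delta_i^3\psi_i(x/\Delta_i)$, where $\psi_i(x)=\frac12\chi(x)x^\top W_ix$. Hence there is $c_0=c_0(d)\le1/4$ such that, on the event $\Omega_0=\{\sum_i\|W_i\|\le c_0\}$,
$$\|\nabla^lh\|\le\Delta_{J-1}^{3-l}\qquad(l=0,1,2,3).$$
Choose $\varsigma=\varsigma(d)$ so that $\Pr(\Omega_0)\ge1/2$.

We have $h(0)=0$ and $\nabla h(0)=0$. The radius $\Delta_{J-1}$ is a positive power of $\varepsilon$, whereas $\kappa^{-2}=O(\log(1/\varepsilon))$ for fixed $d$. So, for small $\varepsilon$, Lemma 4.2 applies on $\Omega_0$, and also $\Delta_{J-1}^{1/2}\le\kappa/2$. We use the follower from that lemma.

All the cutoffs equal one on the ball of radius $\Delta_0/2=\varepsilon^{1/10}/2$. On $\Omega_0$, the point
$$x^*=\sqrt\varepsilon\,\Big(I-\sum_i\Delta_iW_i\Big)^{-1}e_1$$
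has norm at most $2\sqrt\varepsilon$, so it lies in this ball. It is a stationary point of $g$, and hence the maximizer. In particular, the game is standard.

Fix any leader that outputs $\hat x$ after $T$ stages. Let $N_i$ be the number of follower queries with $\|q\|<\Delta_i$. We claim that, for each $i$,
$$\Pr\big(\Omega_0,\ \|\hat x-x^*\|\le\varepsilon,\ N_i\le k_ip\big)\le C(d)\Delta_i.\tag{14}$$

To see this, condition on the leader's randomness and on all $W_j$ with $j\ne i$. We may assume that their norms sum to at most $c_0$. A query with $\|q\|\ge\Delta_i$ can be answered without $W_i$, and any other query needs one measurement of $W_i$. We can therefore simulate the interaction with at most $k_ip$ measurements, stopping if more are needed or if an answer is infeasible. Lemma 4.3, with $A=I-\sum_{j\ne i}\Delta_jW_j$ and $\hat\xi=\hat x/\sqrt\varepsilon$, proves (14).

Next we show that some $i$ must satisfy $N_i\le k_ip$. The numbers $\log(1/\Delta_i)$ halve as $i$ increases. So every query with $\|q\|<\Delta_{J-1}$ satisfies
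$$\sum_{i:\,\|q\|<\Delta_i}\log\frac1{\Delta_i}\le2\log\frac1{\|q\|}\le4\log\frac{\kappa}{2\|q\|}.$$
Suppose that $N_i>k_ip$ for every $i$. Summing over these queries, with $q_1$ omitted, and using (10) gives
$$4\log T\ge\sum_{i<J}k_ip\log\frac1{\Delta_i}=\frac{Jp}{10}\log\frac1\varepsilon.$$
This contradicts the choice of $T$.

By (14), the probability of success conditional on $\Omega_0$ therefore tends to zero with $\varepsilon$, uniformly over leaders. For small $\varepsilon$, each leader thus has a fixed standard game in which it succeeds with probability less than $2/3$. Since $Jp\ge c\,d\log d$, we obtain $T^*(\varepsilon)\ge\varepsilon^{-cd\log d}$ after adjusting $c$. Taking the larger of the two lower bounds completes the proof. ∎

## 5 Discussion

The two modes serve different purposes. Global mode identifies an optimal commitment without a bound on the follower's speed. It does so by testing distant strategies forever, so its play does not converge. Local mode makes play converge, but it needs a prescribed error bound, such as an upper bound on the regret exponent.

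The rates are asymptotic. We have not optimized the dependence of $\varepsilon_0$ on $d$, and in nonconcave games we do not bound the time needed to reach the neighbourhood of a DSS. The Lipschitz Hessian assumption is used only for the rates.

The follower in Lemma 4.2 sees $x_t$ before responding. With simultaneous moves and a leader confined to the unit ball, it can instead apply its rule to the conditional means $m_t$ of $x_t$ given the public history. In (9), $f_2$ is affine in $x$ up to a term independent of $y$. The regret is therefore at most
$$\Big\|\sum_{t\le n}(x_t-m_t)\Big\|+\Big|\sum_{t\le n}\langle x_t-m_t,m_t\rangle\Big|,$$
which has expectation at most $2\sqrt n$. The rest of the proof is unchanged. So the $d\log d$ lower bound also holds in that model, for followers with this expected regret in the interaction.

**Future work.** Theorem 4.1 concerns the leader's estimate of the equilibrium. Our exponent for the strategies actually played is smaller by a factor of order $d$, and we do not know the optimal one. Constrained leader strategies and followers with several best responses also remain to be treated.

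## 6 Related Work

**Uncoupled Stackelberg Learning.** The closest work is that of Loftin et al. [1], whose commitment framework we use. Maheshwari et al. [3] obtain stationarity rates and a saddle-avoidance result. Their followers converge from any initial state at a prescribed polynomial or geometric rate, and are run twice from the same state in each round. Their rates concern a narrower class of followers and are not comparable with Theorem 4.1. Zrnic et al. [7] study slowly updating leaders in strategic classification.

**Leading No-Regret Learners.** For finite games, Brown et al. [4] simulate best-response queries against a no-regret learner using commitments that outweigh the preceding history. Schedule (6) uses their idea. They also prove an exponential lower bound in the number of actions. Ananthakrishnan et al. [5] show that finding local Stackelberg equilibria against mean-based learners in finite games can take time exponential in the inverse accuracy. Zhang et al. [6] show that attaining the Stackelberg value against arbitrary no-regret learners is impossible in general. That is consistent with Theorem 3.2(a), which concerns identification. To our knowledge, a $d\log d$ exponent has not previously been established for differentiable games, as either an upper or a lower bound.

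**Derivative-Free Optimization.** Finite differences, curvature tests and sufficient-increase rules are standard [9]. Dense sampling for global convergence goes back at least to random search [10]. Zhou and Jiang [11] combine it with averaging and acceptance thresholds for noisy measurements. Algorithm 2 adapts [8] to finite-difference Hessian–vector products.

**Query Lower Bounds.** Lemma 4.3 is related to lower bounds for quadratic minimization from gradient queries [12] and for adaptive matrix sensing [13]. Charging a separate cost to each dyadic scale resembles the argument of Pătraşcu and Demaine [14] for data structures.

## 7 Conclusion

An uncoupled leader can learn Stackelberg solutions without the tracking rate required by Hi-C, and a regret guarantee for the follower is enough. With a Lipschitz Hessian, the number of stages is polynomial in the inverse accuracy. The optimal exponent has order $d\log d+1/(1-\gamma)$, and it is attained by a rule that knows only $d$ and $\gamma$.
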